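\documentclass[prx,twocolumn,amssymb]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\popt}{p_{\mathrm{th}}^{\mathrm{opt}}}
\newcommand{\pcoh}{p_{\mathrm{th}}^{\mathrm{coh}}}
\newcommand{\prel}{p_{\mathrm{th}}^{\mathrm{rel}}}

\begin{document}

\title{Coherent information determines the decoding threshold of stabilizer codes under independent Pauli noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The threshold of a quantum code can be defined through optimal decoding, through the coherent information, or through the relative entropy between logical sectors, which for Pauli noise is a disorder-averaged domain-wall free energy. We prove inequalities between these quantities at two nearby noise strengths, with constants that do not depend on the code. For any family of stabilizer codes under independent Pauli noise, they show that the first two thresholds coincide, however fast the number $k$ of logical qubits grows. If $k$ is bounded, all three coincide. In contrast, we construct constant-rate hyperbolic surface codes whose bit-flip decoding threshold is positive but arbitrarily small, while their relative-entropy threshold is arbitrarily close to $1/2$. This answers a question of Niwa and Lee. The equalities extend to arbitrary product noise followed by depolarization of variable strength, provided that the stabilizer signs are uniformly random and known to the decoder. The extension rests on a quantum reverse-hypercontractive estimate for product states, which we prove.
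\end{abstract}

\maketitle

\section{Introduction}

A good family of quantum error-correcting codes protects its logical qubits as long as the noise stays below a threshold. There are three common ways to say where this threshold lies. Operationally, $\popt$ is the noise strength up to which optimal recovery succeeds with probability tending to one. Intrinsically, $\pcoh$ is the strength up to which the coherent information $I_c$ of the decohered state approaches its noiseless value $k\log2$~\cite{SN,Fan,Lee}. In statistical mechanics, $\prel$ is the strength up to which the disorder-averaged free energy of every domain wall diverges along the Nishimori line~\cite{Dennis,Kubica,Chubb}. This free energy is a relative entropy between logical sectors.

Niwa and Lee~\cite{NL} computed $I_c$ for all Calderbank-Shor-Steane (CSS) codes under Pauli noise and arrived at
\begin{equation}\label{eq:NL}
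\popt=\pcoh\le\prel .
\end{equation}
They asked whether the second relation is an equality, in particular for hyperbolic codes and other low-density parity-check (LDPC) codes on expanders. The first relation also needs attention. The estimates of Ref.~\cite{NL} give $\pcoh\le\popt$. The usual route to the converse is Fano's inequality, which loses a factor of $k$. The loss is real: when $k$ grows, decoding can succeed at a noise strength where $k\log2-I_c$ diverges (Sec.~\ref{sec:random}).

Several later works come close to these questions. Kim~\cite{Kim} proved that coherent information characterizes optimal recovery for general noise when $k$ is bounded, and noted that the bound used there becomes vacuous at finite rate. Vijay, Colmenarez and Lee~\cite{VCL} obtained a $k$-independent equivalence for the R\'enyi coherent information of integer order at least two, where the associated decoding problem is postselected. Tomamichel~\cite{Tom} showed that, for stabilizer codes under Pauli noise, a deficit $k\log2-I_c$ proportional to the block length forces the fidelity to decay exponentially. The averaged free energy continues to be used to define the threshold~\cite{English}, but we know of no general proof that its divergence implies decodability.

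Here we obtain the missing converses by comparing two different noise strengths. For example, under bit flips with rates $0<p<q<1/2$, every stabilizer code satisfies
\begin{equation}\label{eq:intro}
k\log2-I_c(p)\le\frac{1}{q-p}\log\frac1{F(q)},
\end{equation}
where $F$ is the success probability of the maximum-likelihood (ML) decoder. The length, rate, distance and check weights of the code do not enter. Theorem~\ref{thm:main} gives this bound and a companion for the relative entropy. For independent Pauli noise it follows that $\popt=\pcoh$ for every stabilizer family, and that $\pcoh=\prel$ whenever $k$ is bounded. The same conclusions hold for arbitrary product noise followed by variable depolarization, if the stabilizer signs are random and known. Theorem~\ref{thm:hyp} shows that $\pcoh<\prel$ does occur for hyperbolic surface codes, with a gap as large as possible.

For Pauli noise our tool is the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen~\cite{MOS}. Applying it to a decoding region, together with the variational formula for relative entropy, is an idea of Liu, van Handel and Verd\'u~\cite{LHV}. Their smoothing has a cost that grows with the block length. We avoid this cost by using additional physical noise as the smoothing. For non-Pauli noise a quantum inequality is needed. Quantum versions appear in Refs.~\cite{CKMT,BDR}, but our application has a non-tracial reference state and needs the passage through exponent zero, where the weighted-norm statement fails~\cite[Remark~5.4]{Wu}. We prove a substitute by a different argument.

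Section~\ref{sec:background} collects the known results that we use, and Sec.~\ref{sec:setup} defines the diagnostics and the noise. Section~\ref{sec:results} contains the bounds, their consequences and three examples. Section~\ref{sec:conclusion} lists what remains open. The quantum inequality is proved in Appendix~\ref{app}.

\section{Background}\label{sec:background}

An $[[n,k,d]]$ stabilizer code is a joint eigenspace of $n-k$ independent commuting Pauli operators. We call their eigenvalues the \emph{signs} of the code. Modulo phases these operators generate a group $\mathcal S$ with normalizer $\mathcal S^\perp$, and $\mathcal S^\perp/\mathcal S$ is the group of $4^k$ logical Pauli operators. We write these groups additively. Logarithms are natural, $S$ is the von Neumann entropy, and $h_2$ is the binary entropy.

Let $D(\xi\|X)=\tr\xi(\log\xi-\log X)$ and $f(\xi,X)=\tr(\xi^{1/2}X\xi^{1/2})^{1/2}$. We use data processing for $D$ and $f$, joint convexity of $D$, and the operator Jensen inequality. For a state $\xi$ and $X,Y>0$ we also use~\cite{TomBook,BFT}
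\begin{gather}
-2\log f(\xi,X)\le D(\xi\|X)\le\log\tr\big[(\xi X^{-1/2})^2\big],\label{eq:renyi}\\
D(\xi\|X)\ge\tr\xi\log Y-\log\tr XY.\label{eq:var}
\end{gather}
Let $D_{\rm meas}$ be the largest classical relative entropy obtainable from a projective measurement. The Hiai-Petz theorem~\cite{HP} states that
\begin{equation}\label{eq:HP}
D(\xi\|\xi')=\lim_{l\to\infty}\tfrac1l D_{\rm meas}(\xi^{\otimes l}\|\xi'^{\otimes l}).
\end{equation}

For a product state $\nu=\bigotimes_i\nu_i$ and $0\le r\le1$, define
\begin{equation}\label{eq:Phi}
\begin{aligned}
\E_iX&=\openone_i\otimes\tr_i(\nu_iX),\\
\Phi_r&=\prod_i\big[r\,\id+(1-r)\E_i\big].
\end{aligned}
\end{equation}
These maps are unital and completely positive. They preserve expectation values in $\nu$, and $\Phi_r\Phi_{r'}=\Phi_{rr'}$. When $\nu$ and $X>0$ are diagonal in a product basis, put $\|X\|_{a,\nu}=(\tr\nu X^a)^{1/a}$ and $\|X\|_{0,\nu}=\exp\tr\nu\log X$. Classical reverse hypercontractivity~\cite[Corollary~1.11]{MOS} states that, for $b<a<1$,
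\begin{equation}\label{eq:MOS}
\|\Phi_rX\|_{b,\nu}\ge\|X\|_{a,\nu}\qquad\text{if }r\le\frac{1-a}{1-b}.
\end{equation}

\section{Setup}\label{sec:setup}

We maximally entangle the code space in $Q$ with a reference $R$ and apply the noise to $Q$, obtaining $\rho_{RQ}$. We consider three diagnostics.
\begin{itemize}
\item The \emph{deficit} is $\Delta=k\log2-I_c$, where $I_c=S(\rho_Q)-S(\rho_{RQ})$.
\item The \emph{optimal fidelity} $F$ is the largest probability of finding the initial entangled state after a recovery channel on $Q$.
\item For a logical Pauli operator $v$, the \emph{relative entropy} is $D_v=D(\rho_{RQ}\|\rho^v_{RQ})$, where $\rho^v_{RQ}$ results from applying $v$ before the noise. Thus $D_0=0$. We put $D_{\min}=\min_{v\ne0}D_v$.
\end{itemize}
We treat two noise models. Each comes with a way to strengthen the noise by an amount $t\in(0,1)$, and with a constant $C$.

{\bf (P) Pauli noise.} The error $e=(e_i)$ lies in $G=\prod_iG_i$, where each $G_i$ is a binary vector space with at most $m$ elements. A linear map assigns to $e$ a Pauli operator modulo phase. The law of $e$ is a product $\mu=\bigotimes_i\mu_i$ with full support on $G$. Strengthening resamples each $e_i$ uniformly with probability $t$. We set
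\begin{equation}
C=m/t .
\end{equation}
For bit flips, or independent bit and phase flips, at rate $p\in(0,1/2)$, each possible flip is one component and $m=2$. Raising the rate to $q$ is strengthening by $t=2(q-p)/(1-2p)$, so $C\le1/(q-p)$. For depolarizing noise at rate $p\in(0,3/4)$ we have $m=4$ and $t=4(q-p)/(3-4p)$, so $C\le3/(q-p)$.

{\bf (G) General noise with random signs.} The qubits are grouped into sites of $c$ qubits each, and an arbitrary channel $\mathcal N_i$ acts on site $i$. The signs of the code are uniformly random and known to the decoder, and $\Delta$, $F$, $D_v$ denote averages over the signs. The noise is not replaced by its Pauli twirl. Strengthening replaces each site, after $\mathcal N_i$, by the maximally mixed state with probability $t$. We set
\begin{equation}
C=144\,m^5/t^4,\qquad m=4^c .
\end{equation}
For single-qubit channels, $C\le(20/t)^4$.

{\bf Thresholds.} Consider a sequence of codes. A \emph{noise family} is noise of type (P) or (G) with a parameter $p\in(0,p_{\max})$, such that for $p<q$ the noise at $q$ is a strengthening of the noise at $p$, with $t$ and $m$ independent of the code. The Pauli examples above are noise families. So are arbitrary channels $\mathcal N_i$ followed by depolarization with probability $p$. We define
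\begin{equation}
\begin{aligned}
\popt&=\sup\{p:F(p)\to1\},\\
\pcoh&=\sup\{p:\Delta(p)\to0\},\\
\prel&=\sup\{p:D_{\min}(p)\to\infty\},
\end{aligned}
\end{equation}
with $\sup\emptyset=0$.

\section{Results}\label{sec:results}

\subsection{Coherent information via twirling}

We first express all three diagnostics through a product state. In each model we specify a state $\rho=\bigotimes_i\rho_i$, a group $G$ acting by conjugation with product unitaries $U_g$, and subgroups $A\subseteq B\subseteq G$. For a coset $v\in B/A$ put
\begin{equation}
\rho^v=\frac1{|A|}\sum_{g\in v}U_g\rho U_g^\dagger,\qquad\bar\rho=\sum_{v\in B/A}\rho^v .
\end{equation}
Call $M\ge0$ \emph{admissible} if it commutes with $U_a$ for all $a\in A$ and $\sum_{v\in B/A}U_vMU_v^\dagger=\openone$, where $U_v$ is any representative. Then $\tr\rho M=\tr\rho^0M$ and $\tr\bar\rho M=1$. We claim that
\begin{equation}\label{eq:rep}
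\begin{gathered}
\Delta=-D(\rho^0\|\bar\rho),\qquad D_v=D(\rho^0\|\rho^v),\\
F=\max_{M\text{ admissible}}\tr\rho M .
\end{gathered}
\end{equation}

In model (P), let $\rho$ be the diagonal matrix with entries $\mu(e)$, let $U_g$ translate $e$ by $g$, and let $A,B$ be the preimages of $\mathcal S,\mathcal S^\perp$. All operators can be taken diagonal. Errors in the same coset of $A$ produce the same state on $RQ$, and different cosets produce orthogonal states. On $Q$ alone the same is true of cosets of $B$. This is the diagonalization of Ref.~\cite{NL}, and it gives
\begin{equation}\label{eq:pauli}
\Delta=\E\log\frac{\mu(e+B)}{\mu(e+A)},\quad
D_v=\E\log\frac{\mu(e+A)}{\mu(e+v)} .
\end{equation}
Logical operators outside $B/A$ have $D_v=\infty$ and can be ignored. The optimal fidelity equals the ML success probability~\cite[Proposition~3.1]{Tom}, and an admissible $M$ is a randomized choice of one coset of $A$ for each syndrome. This gives Eq.~\eqref{eq:rep}.

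In model (G), let $\rho_i$ be the Choi state of $\mathcal N_i$ on $\tilde Q_iQ_i$, a space of dimension $m$. Let $U_g$ be the Pauli operators on the copy $\tilde Q$, and take $A=\mathcal S$ and $B=\mathcal S^\perp$. Averaging over $A$ measures the stabilizers on $\tilde Q$. The outcome is uniformly random. It leaves the input in the corresponding code space, maximally entangled with a sector of $\tilde Q$ that serves as $R$. Labeling the signs by $s$, we obtain
\begin{equation}
\rho^0=\bigoplus_s\frac{\rho^{(s)}_{RQ}}{2^{n-k}},\qquad
\bar\rho=\bigoplus_s\frac{2^k\openone_R\otimes\rho^{(s)}_Q}{2^{n-k}} .
\end{equation}
This gives the formula for $\Delta$. A Pauli operator on $\tilde Q$ is equivalent to the same operator on $Q$ before the noise, which gives the formula for $D_v$. Finally, $M=\bigoplus_sM_s\ge0$ is admissible exactly when $\tr_RM_s=2^{-k}\openone_Q$ for all $s$. By the Choi correspondence, this says that $M_s=(\id\otimes\mathcal R_s^\dagger)(\phi)$ for a recovery channel $\mathcal R_s$, where $\phi$ is the maximally entangled projector. This gives the formula for $F$.

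In both models, strengthening replaces $\rho$ by $T\rho$, where
\begin{equation}\label{eq:T}
T=\bigotimes_i\big[(1-t)\,\id+t\,\pi_i\tr\big]
\end{equation}
and $\pi_i$ is the maximally mixed state of the $i$th factor. In model (G) this uses the fact that a Choi state is maximally mixed on $\tilde Q_i$, so that depolarizing $Q_i$ has the same effect as depolarizing all of $\tilde Q_iQ_i$. The map $T$ is unital and self-adjoint, and it commutes with conjugation by every $U_g$.

\subsection{Comparison of two noise strengths}

The analytic input makes no reference to a code.

\begin{lemma}\label{lem:key}
Let $\rho$ be a product state and let $T$ be given by Eq.~\eqref{eq:T}. For every $0<M\le\openone$ and every state $\sigma$,
\begin{align}
\tr\rho\log T(M)&\ge C\log\tr\rho\,T(M),\label{eq:keyA}\\
D(T\rho\|T\sigma)&\le-2C\log f(\rho,\sigma).\label{eq:keyB}
\end{align}
If the factors have dimension $m\ge2$, one may take $C=144m^5/t^4$. If they have dimension at most $m$, $\rho>0$, and $\rho,\sigma,M$ are diagonal in a product basis, one may take $C=m/t$.
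\end{lemma}

\begin{proof}
We prove the diagonal case here and the general case in Appendix~\ref{app}. Put $\delta=t/m$ and $\nu=T\rho$. Every transition probability of the $i$th factor of $T$ is at least $\delta$. That factor therefore equals $(1-\delta)K_i+\delta\nu_i\tr$, with $K_i$ stochastic and $K_i\rho_i=\nu_i$. With $K=\bigotimes_iK_i$ we get $T=T^\dagger=K^\dagger\Phi_{1-\delta}$.

Jensen's inequality gives $\|K^\dagger Y\|_{b,\rho}\ge\|Y\|_{b,\nu}$ for $b\le0$. Together with Eq.~\eqref{eq:MOS}, this yields
\begin{equation*}
\|TX\|_{0,\rho}\ge\|X\|_{\delta,\nu},\qquad\|TX\|_{-\delta,\rho}\ge\|X\|_{0,\nu}.
\end{equation*}
The first bound and $M^\delta\ge M$ give Eq.~\eqref{eq:keyA}. In the second take $X=\nu/T\sigma$ and put $Y=TX$. It then reads $\tr\rho Y^{-\delta}\le e^{-\delta D(\nu\|T\sigma)}$. Also $\tr\sigma Y=1$, so $\tr\sigma Y^\delta\le1$. By the Cauchy-Schwarz inequality,
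\begin{equation*}
f(\rho,\sigma)^2\le\tr(\rho Y^{-\delta})\tr(\sigma Y^\delta)\le e^{-\delta D(\nu\|T\sigma)} .\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:main}
Consider any stabilizer code under noise of type (P) or (G). Let primes denote the diagnostics after strengthening by $t$, and let $C$ be the constant of Sec.~\ref{sec:setup}. Then
\begin{gather}
\log\frac1F\le\Delta\le C\log\frac1{F'},\label{eq:main1}\\
\log\sum_ve^{-D_v}\le\Delta\le2\log\sum_ve^{-D'_v/(2C)} .\label{eq:main2}
\end{gather}
\end{theorem}

The lower bounds are elementary and correspond to the implications established in Ref.~\cite{NL}. The upper bounds are the new part.

\begin{proof}
By continuity, Eq.~\eqref{eq:main1} and the upper bound in Eq.~\eqref{eq:main2} need only be proved for $\rho>0$.

\emph{Lower bounds.} The operator $\bar\rho^{-1/2}\rho^0\bar\rho^{-1/2}$ is admissible, so the right half of Eq.~\eqref{eq:renyi} gives $-\Delta\le\log F$. For any $\rho$ and any probability vector $(w_v)$, joint convexity and homogeneity of $D$ give
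\begin{equation*}
-\Delta\le\sum_vD(w_v\rho^0\|\rho^v)=\sum_vw_v(D_v+\log w_v).
\end{equation*}
Take $w_v\propto e^{-D_v}$.

\emph{Upper bound in Eq.~\eqref{eq:main1}.} Let $M>0$ be admissible. Then $M\le\openone$, and $T(M)$ is also admissible. Use Eq.~\eqref{eq:var} with $Y=T(M)$, for which $\tr\bar\rho Y=1$, and then Eq.~\eqref{eq:keyA}:
\begin{align*}
-\Delta&\ge\tr\rho^0\log T(M)=\tr\rho\log T(M)\\
&\ge C\log\tr(T\rho)M .
\end{align*}
The equality holds because $\log T(M)$ commutes with every $U_a$, $a\in A$. Mixing with $\openone/|B/A|$ shows that positive definite admissible operators are dense among admissible ones. The supremum of the right-hand side is therefore $C\log F'$.

\emph{Upper bound in Eq.~\eqref{eq:main2}.} Fix $v$, write $\xi=\rho^0$, and put
\begin{equation*}
W=\xi^{-1/2}(\xi^{1/2}\rho^v\xi^{1/2})^{1/2}\xi^{-1/2},\qquad\sigma=W\rho W .
\end{equation*}
The operator $W$ is positive, commutes with every $U_a$, and satisfies $W\rho^0W=\rho^v$. Hence $\sigma$ is a state whose average over $A$ is $\rho^v$. Moreover,
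\begin{equation*}
f(\rho,\sigma)=\tr\rho W=\tr\rho^0W=f(\rho^0,\rho^v).
\end{equation*}
Averaging over $A$ commutes with $T$, so data processing and Eq.~\eqref{eq:keyB} give
\begin{equation}\label{eq:pair}
D'_v\le D(T\rho\|T\sigma)\le-2C\log f(\rho^0,\rho^v).
\end{equation}
The left half of Eq.~\eqref{eq:renyi} and the subadditivity of $X\mapsto\tr\sqrt X$ give
\begin{equation*}
\Delta\le2\log f(\rho^0,\bar\rho)\le2\log\sum_vf(\rho^0,\rho^v).
\end{equation*}
Inserting Eq.~\eqref{eq:pair} completes the proof.
\end{proof}

In model (P) the proof uses only the chain of groups $A\subseteq B\subseteq G$. It therefore also covers Clifford circuits with independent Pauli faults. There $B$ consists of the undetected fault patterns, and $A$ of those that in addition flip no logical observable. The deficit becomes the entropy of the logical flips given the detector record, and $F$ the ML success probability.

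\subsection{The decoding threshold}

\begin{corollary}\label{cor:opt}
For every sequence of stabilizer codes and every noise family of type (P) or (G),
\begin{equation}
\popt=\pcoh .
\end{equation}
At every $p$ other than this common value, $F(p)\to1$ if and only if $\Delta(p)\to0$. Moreover, if $\Delta(p)\to\infty$, however slowly, then $F(q)\to0$ for all $q>p$.
\end{corollary}

\begin{proof}
For fixed $p<q$ the constant $C$ does not change along the sequence. By Eq.~\eqref{eq:main1}, $F(q)\to1$ implies $\Delta(p)\to0$, which implies $F(p)\to1$. Thus both limits hold below $\popt$ and neither holds above it. The last claim follows from $F(q)\le e^{-\Delta(p)/C}$.
\end{proof}

For these codes and noise models, this removes the assumption of bounded $k$ in Ref.~\cite{Kim}. The last statement is a strong converse that does not need the extensive deficit of Ref.~\cite{Tom}, at the price of an arbitrarily small increase in the noise.

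\subsection{Domain walls on the Nishimori line}

For a CSS code under Pauli noise, $\mu(e+A)$ is proportional to the partition function of a random spin model on the Nishimori line~\cite{Dennis,Chubb,NL}. By Eq.~\eqref{eq:pauli}, $D_v$ is then the disorder-averaged free energy of the domain wall $v$. For independent flips and $X$-type $v$, it is exactly the relative entropy computed in Ref.~\cite{NL}. When both kinds of flip are present, $D_{\min}$ takes walls of both types into account.

A divergent average could in principle come from only a fraction of the disorder configurations, while decoding fails on the rest. Theorem~\ref{thm:main} excludes this at every smaller noise strength when $k$ is bounded.

\begin{corollary}\label{cor:rel}
In the setting of Corollary~\ref{cor:opt}, $\pcoh\le\prel$, and for $p<q$
\begin{equation}\label{eq:tension}
1-F(p)\le\Delta(p)\le2\cdot4^k\,e^{-D_{\min}(q)/(2C)} .
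\end{equation}
If $k$ is bounded along the sequence, then
\begin{equation}
\popt=\pcoh=\prel .
\end{equation}
\end{corollary}

\begin{proof}
The lower bound in Eq.~\eqref{eq:main2} gives $\log(1+e^{-D_{\min}})\le\Delta$, so $\pcoh\le\prel$. Equation~\eqref{eq:tension} follows from Theorem~\ref{thm:main}, using $1-F\le\log(1/F)$ and $\log(1+x)\le x$. For bounded $k$ it shows that $D_{\min}(q)\to\infty$ implies $\Delta(p)\to0$ for all $p<q$.
\end{proof}

This covers toric, surface and color codes on a fixed manifold of any dimension. It requires no translation invariance, locality or CSS structure, and no assumption that the transition is unique.

\subsection{Examples}

The following examples show why the hypotheses above are there.

\subsubsection{Example: hyperbolic surface codes}

Finite-rate codes are expected to have phases in which domain walls are costly but too numerous for decoding to succeed~\cite{KP,Jiang,NL}. We prove that this can happen for all domain walls at once, and over almost the whole range of $p$.

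\begin{theorem}\label{thm:hyp}
For every $\varepsilon\in(0,1/4)$ there is a sequence of surface codes on cellulated closed hyperbolic surfaces, with bounded check weights, $k=\Omega(n)$ and $d=\Omega(\log n)$, such that under bit-flip noise
\begin{equation}
0<\popt=\pcoh\le\varepsilon,\qquad\prel\ge\tfrac12-\varepsilon .
\end{equation}
\end{theorem}

The proof occupies the rest of this example.

{\bf Setup.} We use a tower $\Sigma_0\leftarrow\Sigma_1\leftarrow\cdots$ of finite covers of closed, connected, oriented hyperbolic surfaces, with areas tending to infinity and with two properties. First, every noncontractible loop in $\Sigma_j$ has length $\Omega(\log\operatorname{area}\Sigma_j)$. Second, there is an $h_0>0$ such that every region occupying at most half of $\Sigma_j$ has boundary length at least $h_0$ times its area. Nested principal congruence covers of a compact arithmetic surface have both properties. The first is proved in Refs.~\cite{BS,KSV}. The second follows from Selberg's eigenvalue bound, the Jacquet-Langlands correspondence and Buser's inequality~\cite{Vigneras,Buser,Lubotzky}. The use of such surfaces for quantum codes goes back to Ref.~\cite{FML}.

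Choose a surface in the tower whose genus $g$ satisfies $2\log2/(2g-1)<h_2(\varepsilon)$. Cellulate it with one vertex, one face of area $a_0$, and $2g$ piecewise smooth edges of length at most $\ell_0$. Lift this cellulation to a later surface in the tower, of degree $N$ over the chosen one. Then erase the $N-1$ edges crossed by a spanning tree of the dual graph. This leaves $N$ vertices of degree at most $4g$, $(2g-1)N+1$ edges, and a single face with at most $4gN$ sides. The integer $N$ will be a large constant.

Our codes live on the lifts of this cellulation to all later surfaces. Qubits sit on edges, $X$ checks on faces, and $Z$ checks on vertices. The check weights are bounded.

{\bf Logical space.} For bit flips, $B$ is the space of cycles and $A$ is the space of boundaries $\partial\sigma$ of sets $\sigma$ of faces. Counting checks gives
\begin{equation}\label{eq:rate}
\frac{n-k}n\le\frac{N+1}{(2g-1)N}\le\frac2{2g-1}.
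\end{equation}
A nontrivial cycle of the cellulation or of its dual contains a noncontractible loop. Edges and dual edges are lifts of finitely many arcs, so their lengths are bounded, and $d=\Omega(\log n)$.

Each face has area $Na_0$. Hence, if $\sigma$ contains at most half of the faces,
\begin{equation}\label{eq:expand}
|\partial\sigma|\ge h|\sigma|,\qquad h:=h_0a_0N/\ell_0 .
\end{equation}

{\bf Coherent information.} Let $H$ denote Shannon entropy. By Eq.~\eqref{eq:pauli}, $\Delta=H(e+A)-H(e+B)$, so
\begin{align*}
\Delta&\ge nh_2(p)-\log|A|-\log|G/B|\\
&=nh_2(p)-(n-k)\log2 .
\end{align*}
With Eq.~\eqref{eq:rate} and our choice of $g$, this gives $\pcoh\le\varepsilon$.

Positivity follows from the standard path count~\cite{Dennis}. Put $\zeta=2\sqrt{p(1-p)}$. The probability that at least half of $u$ given edges are flipped is at most $\zeta^u$. Minimum-weight decoding fails only if this happens on a simple closed path of length $u\ge d$. Its failure probability is thus at most $n\sum_{u\ge d}(4g\zeta)^u$, which tends to zero for small $p>0$. Corollary~\ref{cor:opt} gives $\pcoh=\popt>0$.

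{\bf Domain walls.} Fix a nonzero class $v\in B/A$ and an element $x_0\in v$ of minimum weight $w\ge d$. Let $\Omega$ be the set of errors $e$ for which the minimum weight in $e+A$ is strictly smaller than that in $e+v$. It is a union of cosets of $A$ and is disjoint from its translate by $v$. We show that $\mu(\Omega)\to1$ uniformly in $v$.

If $e\notin\Omega$, some $x\in v$ satisfies $|e+x|\le|e+a|$ for all $a\in A$. Write $x=x_0+\partial\sigma$, where $\sigma$ contains at most half of the faces. Split $\sigma$ into components under adjacency across edges. Let $\sigma_1$ be the union of the components that contain a face bordering an edge of $x_0$, and let $\sigma_2$ be the rest. Then $x_1=x_0+\partial\sigma_1$ and $\partial\sigma_2$ have disjoint supports, so
\begin{equation*}
|e+x_1|-|e|=|e+x|-|e+\partial\sigma_2|\le0 .
\end{equation*}
Thus at least half of the edges of $x_1$ are flipped.

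We count the possible $x_1$ of weight $u$. Since $x_1\in v$, we have $u\ge w$, and Eq.~\eqref{eq:expand} gives $|\sigma_1|\le s:=2u/h$. One can find $\sigma_1$ by querying the at most $2w$ faces bordering $x_0$, and then the unqueried neighbors of each face found to lie in $\sigma_1$. The answers, padded with zeros, form a binary string of length $\lfloor L\rfloor$ with at most $s$ ones, where $L=(h+4gN)s$. There are at most $(3L/s)^s=\Gamma^u$ such strings, with
\begin{equation*}
\Gamma=\big[3(h+4gN)\big]^{2/h}.
\end{equation*}
Because $h$ is proportional to $N$, we have $\Gamma\to1$ as $N\to\infty$. Fix $N$ so that $\Gamma\zeta<1$ at $p=\frac12-\varepsilon$. At this $p$,
\begin{equation*}
1-\mu(\Omega)\le\eta:=\sum_{u\ge d}(\Gamma\zeta)^u\to0 .
\end{equation*}
The event $\Omega$ has probability at least $1-\eta$ under $\rho^0$ and at most $\eta$ under $\rho^v$. Data processing gives $D_v\ge(1-\eta)\log(1/\eta)-\log2$ for every $v\ne0$. Hence $\prel\ge\frac12-\varepsilon$, which proves Theorem~\ref{thm:hyp}.\hfill$\square$

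\subsubsection{Example: random parity checks}\label{sec:random}

{\bf Setup.} Take $l$ uniformly random $Z$ checks and no $X$ checks, under bit flips. Then $A=0$ and $\Delta=H(e)-H(s)$, where $s$ is the syndrome. Given a set $\Omega$ of errors, decode to an element of $\Omega$ with the observed syndrome. Two distinct errors have the same syndrome with probability $2^{-l}$. Hence some choice of checks has $F\ge\mu(\Omega)(1-2^{-l}|\Omega|)$.

{\bf Two strengths are needed.} Fix $p\in(0,1/2)$, and let $\iota(e)$ and $\iota(s)$ be the negative log-probabilities of the error and of its syndrome. For $u>0$ take
\begin{gather*}
\Omega=\{e:\iota(e)\le nh_2(p)+u\sqrt n\},\\
l\log2=nh_2(p)+2u\sqrt n+O(1).
\end{gather*}
Chebyshev's inequality gives $F\ge1-O(u^{-2})-o(1)$. On the other hand, $\iota(e)\ge\iota(s)$ and $\Pr[\iota(s)>l\log2+x]\le\exp(-x)$. It follows that
\begin{equation*}
\Delta=\E[\iota(e)-\iota(s)]\ge\E\big(\iota(e)-l\log2\big)_+-1 .
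\end{equation*}
For fixed $u$ this diverges with $n$, by the central limit theorem. Letting $u$ grow slowly, we get $F(p)\to1$ and $\Delta(p)\to\infty$ together. The exceptional point in Corollary~\ref{cor:opt} therefore cannot be removed.

{\bf The constant.} Let $p<q<\min(2p,1/2)$ and $p_0=2p-q$. Take $\Omega$ to be the Hamming ball of radius $p_0n$, and choose $l$ with $2\le2^l\exp(-nh_2(p_0))\le4$. The binomial tail estimate and the concavity of $h_2$ give
\begin{align*}
\log\frac1{F(q)}&\le\frac{4n(q-p)^2}{q(1-q)}+o(n),\\
\Delta(p)&\ge n(q-p)\log\frac{1-p}p-\log4 .
\end{align*}
For fixed $p$, the factor $1/(q-p)$ in Eq.~\eqref{eq:intro} thus has the optimal order as $q\downarrow p$.

\subsubsection{Example: non-Pauli noise with fixed signs}

{\bf Setup.} Take $[[n_0,k,d]]$ codes with $k,d\ge\gamma n_0$ for a constant $\gamma>0$~\cite{CS}. Form a site from each data qubit and $c-1$ control qubits, where $2^{1-c}<\gamma/8$. Divide the sites into $b$ nearly equal blocks. For each block and each $j$, prepare the $j$th control qubits in the state $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$. This is a stabilizer code with fixed signs. The channel $\mathcal N_i$ measures the controls of site $i$ and, if all outcomes are $1$, replaces its data qubit by the maximally mixed state. Depolarization with probability $p$ follows.

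{\bf Thresholds.} Each block loses its data independently with probability $2^{1-c}$. If $b\to\infty$ and $p<\gamma/8$, fewer than $d/2$ data qubits are affected with probability tending to one, so $F(p)\to1$.

The deficit equals the mutual information between $R$ and the environment. The environment holds the measurement record, which is independent of $R$. With probability $2^{-(c-1)b}$ it also holds all the data. Hence $\Delta(p)\ge2^{-(c-1)b}\,2k\log2$, which diverges if $b$ grows slowly enough. For these fixed signs $\pcoh=0<\popt$, so the random signs in model (G) cannot simply be dropped.

\section{Conclusion}\label{sec:conclusion}

A small increase in the noise is enough to bound the coherent-information deficit of a stabilizer code by its optimal fidelity, or by its logical relative entropies, with a constant independent of the code. For independent Pauli noise, and for general product noise with random signs and variable depolarization, this establishes the equality in Eq.~\eqref{eq:NL} for all $k$. It also turns the inequality there into an equality for bounded $k$. For hyperbolic surface codes under bit flips, that inequality can be strict.

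Some questions remain. When $k$ grows, Eq.~\eqref{eq:tension} gives decodability below $q$ if $D_{\min}(q)/k\to\infty$. This does not decide whether $\pcoh=\prel$ for the X-cube model, where $k$ and $d$ are of the same order. Our counterexample with fixed signs uses sites of several qubits, so it leaves open the case of single-qubit channels such as amplitude damping. We also do not know the best power of $t$ in the noncommutative case of Lemma~\ref{lem:key}.

\appendix

\section{Details of the quantum inequality}\label{app}

We prove Lemma~\ref{lem:key} for an arbitrary product state with factors of dimension $m$. We first show that filtering a product state with a smoothed operator costs little relative entropy. We then show that further smoothing compensates for any change of state of small relative entropy.

\subsection{Reduction to a stationary state}

Put
\begin{equation*}
\lambda=\frac t{2m},\quad\epsilon=\frac\lambda2,\quad r=1-\epsilon,\quad c_1=\frac1{\lambda^2},\quad c_2=\frac{8m}{\lambda^2}.
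\end{equation*}
Then $c_1c_2+2\le9m\lambda^{-4}=C$. Write $T=T_2T_1$, where $T_1$ and $T_2$ have the form \eqref{eq:T} with strengths $t/2$ and $t_2=t/(2-t)$. The product state $\nu=T_1\rho$ satisfies $\nu_i\ge\lambda\openone$. From now on $\E_i$ and $\Phi_r$ refer to this $\nu$.

Let $\nu_i'$ be the $i$th factor of $T\rho$. Since $1-r^2\le\lambda\le t_2/m$, the map
\begin{equation*}
K_i=r^{-2}\Big[(1-t_2)\,\id+\big(t_2\pi_i-(1-r^2)\nu_i'\big)\tr\Big]
\end{equation*}
is a channel, and $K_i\nu_i=\nu_i'$. With $K=\bigotimes_iK_i$, a check on each factor gives
\begin{equation}\label{eq:factor}
K\nu=T\rho,\qquad T=T^\dagger=T_1\Phi_{r^2}K^\dagger .
\end{equation}

\subsection{Filtering}

\begin{lemma}\label{lem:filter}
Let $0\le M\le\openone$ and $P=\tr\nu M>0$. Put $V=\Phi_rM$, $z=\tr\nu V^2$ and $\tau=V\nu V/z$. Then $z\ge P^2$ and
\begin{equation}
D(\tau\|\nu)\le c_1\log(1/P).
\end{equation}
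\end{lemma}

\begin{proof}
We have $z\ge(\tr\nu V)^2=P^2$. The $\E_i$ are commuting orthogonal projections for the inner product $\langle X,Y\rangle=\tr\nu X^\dagger Y$. This gives the orthogonal Efron-Stein decomposition $M=\sum_JM_J$ over sets $J$ of sites, where
\begin{equation*}
M_J=\prod_{i\in J}(\id-\E_i)\prod_{i\notin J}\E_i\,M .
\end{equation*}
In this decomposition $V=\sum_Jr^{|J|}M_J$. The numbers $w_J=r^{2|J|}\langle M_J,M_J\rangle/z$ sum to one, and $\sum_Jw_Jr^{-2|J|}=\tr\nu M^2/z\le1/P$. Jensen's inequality and $2\log(1/r)\ge\lambda$ give
\begin{equation}\label{eq:degree}
\sum_Jw_J|J|\le\lambda^{-1}\log(1/P).
\end{equation}

The state $\tilde\tau=\nu^{1/2}V^2\nu^{1/2}/z$ satisfies $\tilde\tau\le\nu/z$, so $D(\tilde\tau\|\nu)\le2\log(1/P)$. It has the same spectrum as $\tau$. Therefore
\begin{align*}
D(\tau\|\nu)-D(\tilde\tau\|\nu)&=\tr(\tilde\tau-\tau)\log\nu\\
&=\frac1z\sum_i\langle V,\mathcal K_iV\rangle,
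\end{align*}
where $\mathcal K_iX=[X,\log\nu_i]$. The matrix units of a product eigenbasis of $\nu$ are orthogonal eigenvectors of $\mathcal K_i$, so its norm is at most $\log(1/\lambda)$. Also, $\mathcal K_i$ commutes with $\E_j$ for $j\ne i$, and $\mathcal K_i\E_i=\E_i\mathcal K_i=0$. It thus preserves each Efron-Stein subspace and annihilates those with $i\notin J$. The difference above is then at most $\log(1/\lambda)\sum_Jw_J|J|$. The claim follows from Eq.~\eqref{eq:degree} and $2+\lambda^{-1}\log(1/\lambda)\le\lambda^{-2}$.
\end{proof}

\subsection{Changing the state}

\begin{lemma}\label{lem:change}
For every state $\tau$ and every $Y>0$,
\begin{align}
\tr\nu\log\Phi_{r^2}Y&\ge\tr\tau\log\Phi_rY-c_2D(\tau\|\nu),\label{eq:fwd}\\
\tr\tau\log\Phi_rY&\ge\tr\nu\log Y-c_2D(\tau\|\nu).\label{eq:bwd}
\end{align}
\end{lemma}

The proof changes one site at a time, in the manner of Marton's argument~\cite{Marton}. The comparison of relative entropy with its Hessian in Eq.~\eqref{eq:chi} follows Gao and Rouz\'e~\cite{GR}.

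\begin{proof}
By continuity we may assume $\tau>0$.

\emph{One site.} Fix a site $i$ and $X>0$. Put $\omega=\nu_i\otimes\tr_i\tau$ and $X_u=uX+(1-u)\E_iX$. We show that
\begin{align}
\tr\omega\log X_{r^2}-\tr\tau\log X_r&\ge-c_2D(\tau\|\omega),\label{eq:fwd1}\\
\tr\tau\log X_r-\tr\omega\log X_1&\ge-c_2D(\tau\|\omega).\label{eq:bwd1}
\end{align}
Let $Z=\tau-\omega$ and define
\begin{equation*}
j(u)=-\tr\omega\log X_u,\qquad\kappa(u)=\tr Z\log X_u .
\end{equation*}
The operator $X_0$ acts trivially on site $i$ and $\tr_iZ=0$, so $\kappa(0)=0$. We also have
\begin{equation}\label{eq:dlog}
\partial_u\log X_u=\int_0^\infty\frac1{X_u+y}(X-X_0)\frac1{X_u+y}\,dy .
\end{equation}
Since $\E_i(X-X_0)=0$, this gives $j'(0)=0$.

For $\xi>0$ let
\begin{equation*}
\chi_\xi=\int_0^\infty\tr\big[Z(\xi+y)^{-1}Z(\xi+y)^{-1}\big]dy,
\end{equation*}
and write $\chi=\chi_\omega$. The function $(a,u)\mapsto D(\omega+aZ\|X_u)$ is jointly convex. Its Hessian at $a=0$ has diagonal entries $\chi$ and $j''(u)$, and off-diagonal entry $-\kappa'(u)$. Hence $j$ is convex and $\kappa'(u)^2\le\chi j''(u)$. Integrating and using the Cauchy-Schwarz inequality, we get
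\begin{equation}\label{eq:kappa}
\kappa(u)^2\le\chi\,u\,j'(u).
\end{equation}

Next we bound $\chi$. Averaging over the $m^2$ Weyl unitaries of site $i$ shows that every $\xi\ge0$ satisfies $\xi\le m\openone_i\otimes\tr_i\xi$. Thus $\omega+aZ\le(m/\lambda)\omega$ for $0\le a\le1$. The quantity $\chi_\xi$ is decreasing in $\xi$ and homogeneous of degree $-1$. Taylor's formula then gives
\begin{equation}\label{eq:chi}
D(\tau\|\omega)=\int_0^1(1-a)\chi_{\omega+aZ}\,da\ge\frac\lambda{2m}\chi .
\end{equation}

We also need
\begin{equation}\label{eq:double}
r\,j'(r)\le4j'(r^2).
\end{equation}
Put $\Lambda_y=(X_0+y)^{-1/2}$ and $N_y=\Lambda_y(X-X_0)\Lambda_y\ge-\openone$. Subtracting from Eq.~\eqref{eq:dlog} its value at $u=0$ gives
\begin{gather*}
\frac{j'(u)}u=\int_0^\infty\tr\big[\omega\Lambda_y\,\psi_u(N_y)\,\Lambda_y\big]dy,\\
\psi_u(x)=\frac{x^2}{1+ux}+\frac{x^2}{(1+ux)^2}.
\end{gather*}
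For $x\ge-1$ we have $1+r^2x\le2(1+rx)$, so $\psi_r\le4\psi_{r^2}$. This proves Eq.~\eqref{eq:double}.

By convexity of $j$ and Eqs.~\eqref{eq:kappa} and \eqref{eq:double}, the left side of Eq.~\eqref{eq:fwd1} is
\begin{align*}
j(r)-j(r^2)-\kappa(r)&\ge r\epsilon\,j'(r^2)-2\sqrt{\chi j'(r^2)}\\
&\ge-\chi/(r\epsilon).
\end{align*}
Similarly, the left side of Eq.~\eqref{eq:bwd1} is
\begin{equation*}
j(1)-j(r)+\kappa(r)\ge\epsilon j'(r)-\sqrt{\chi j'(r)}\ge-\frac\chi{4\epsilon}.
\end{equation*}
Both are at least $-4\chi/\lambda$, since $r\ge1/2$. Equation~\eqref{eq:chi} now gives Eqs.~\eqref{eq:fwd1} and \eqref{eq:bwd1}.

\emph{All sites.} Number the sites from $1$ and put
\begin{equation*}
\tau^{(i)}=\nu_1\otimes\cdots\otimes\nu_i\otimes\tr_{1,\dots,i}\tau .
\end{equation*}
These states run from $\tau^{(0)}=\tau$ to $\nu$, and $\tau^{(i)}=\nu_i\otimes\tr_i\tau^{(i-1)}$. The entropies telescope, so $\sum_iD(\tau^{(i-1)}\|\tau^{(i)})=D(\tau\|\nu)$.

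Let a superscript on $\Phi$ restrict the product in Eq.~\eqref{eq:Phi} to the indicated sites. Apply Eq.~\eqref{eq:fwd1} at site $i$ to the state $\tau^{(i-1)}$ and the operator $X=\Phi_{r^2}^{<i}\Phi_r^{>i}Y$. Summing over $i$ gives Eq.~\eqref{eq:fwd}. In the same way, Eq.~\eqref{eq:bwd1} with $X=\Phi_r^{>i}Y$ sums to Eq.~\eqref{eq:bwd}.
\end{proof}

\subsection{Proof of Eq.~\eqref{eq:keyA}}

Put $Y=K^\dagger M$. Then $0<Y\le\openone$ and $P:=\tr\nu Y=\tr\rho\,T(M)$. Apply Lemma~\ref{lem:filter} to $Y$, obtaining $V=\Phi_rY$, $z$ and $\tau$. Convexity of $x\log x$ gives
\begin{equation*}
\tr\tau\log V=\frac{\tr\nu V^2\log V^2}{2z}\ge\frac12\log z\ge\log P .
\end{equation*}
Equation~\eqref{eq:factor}, the operator Jensen inequality for $T_1$, and Eq.~\eqref{eq:fwd} now give
\begin{equation*}
\tr\rho\log T(M)\ge\tr\nu\log\Phi_{r^2}Y\ge(1+c_1c_2)\log P .
\end{equation*}
Since $P\le1$ and $1+c_1c_2\le C$, this proves Eq.~\eqref{eq:keyA}.

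\subsection{Proof of Eq.~\eqref{eq:keyB}}

Write $f=f(\rho,\sigma)$. We may assume $f>0$. For an arbitrary $X>0$ put
\begin{equation*}
Y=K^\dagger X,\qquad W=\Phi_{r^2}Y,\qquad x=\tr(T\sigma)X .
\end{equation*}
By Eq.~\eqref{eq:factor}, $x=\tr(T_1\sigma)W$. Let $\Pi$ be the spectral projector of $W$ for the interval $[0,4x/f^2]$, and let $P=\tr\nu\Pi$. Markov's inequality gives $\tr(T_1\sigma)(\openone-\Pi)\le f^2/4$. Data processing, for $T_1$ followed by the measurement of $\Pi$, gives $f\le\sqrt P+f/2$. Thus $P\ge f^2/4$.

Apply Lemma~\ref{lem:filter} to $\Pi$, obtaining $V=\Phi_r\Pi$, $z$ and $\tau$. One checks on each site that $\Phi_r^\dagger(O\nu)=(\Phi_rO)\nu$ for every operator $O$. The channel $\Phi_r^\dagger$ therefore acts on a positive block matrix as
\begin{equation*}
\begin{pmatrix}\Pi\nu\Pi&\Pi\nu\\ \nu\Pi&\nu\end{pmatrix}\longmapsto
\begin{pmatrix}\Phi_r^\dagger(\Pi\nu\Pi)&V\nu\\ \nu V&\nu\end{pmatrix}.
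\end{equation*}
The image is positive, and its Schur complement gives $V\nu V\le\Phi_r^\dagger(\Pi\nu\Pi)$. Consequently,
\begin{equation*}
\tr\tau\,\Phi_rY\le\frac{\tr\Pi\nu\Pi W}z\le\frac{4x}{Pf^2}\le x\Big(\frac4{f^2}\Big)^2 .
\end{equation*}
In the other direction we use concavity of the logarithm, Eq.~\eqref{eq:bwd}, Lemma~\ref{lem:filter}, and the operator Jensen inequality for $K^\dagger$:
\begin{align*}
\log\tr\tau\,\Phi_rY&\ge\tr\nu\log Y-c_1c_2\log(1/P)\\
&\ge\tr(T\rho)\log X-c_1c_2\log(4/f^2).
\end{align*}
Combining the two bounds gives
\begin{equation*}
\tr(T\rho)\log X-\log\tr(T\sigma)X\le C\log(4/f^2).
\end{equation*}

Given a projective measurement $\{\Pi_o\}$, take $X=\sum_o\Pi_o\tr(\Pi_oT\rho)/\tr(\Pi_oT\sigma)$. This operator is positive definite because $T\rho$ and $T\sigma$ are. We obtain $D_{\rm meas}(T\rho\|T\sigma)\le C\log(4/f^2)$.

The constant does not depend on the number of sites. The same bound therefore applies to $\rho^{\otimes l}$ and $\sigma^{\otimes l}$, with $f$ replaced by $f^l$. Dividing by $l$ and using Eq.~\eqref{eq:HP} gives $D(T\rho\|T\sigma)\le-2C\log f$. This completes the proof of Lemma~\ref{lem:key}.

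\end{document}
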